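# Exact adaptive posterior rates under combinations of localized shape constraints, with tractable normalizing constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qualitative knowledge about a regression curve often consists of several statements, such as unimodality on one interval and concavity on another. Khadraoui proposed free-knot B-spline priors with known normalizing constants for this setting and studied their consistency, leaving rates open. We consider Gaussian regression with random design and unknown variance, under any finite list of nonnegativity, monotonicity, unimodality, convexity and concavity constraints on possibly overlapping intervals. We construct a spline prior that obeys the constraints, has a closed-form density and does not depend on the sample size. For a bounded regression function and a bounded design density, the posterior contracts in Hellinger distance at the rate $n^{-s/(2s+1)}$, with no logarithmic factor, over the constrained part of every Besov ball $B^s_{p,\infty}$ with $p\ge1$ and $s>1/p$. The constraints need not hold strictly. Without smoothness assumptions, the rate is $n^{-1/3}$ for bounded monotone or unimodal functions and $n^{-2/5}$ for bounded convex or concave functions. These rates are minimax for nondegenerate constraints and designs. They also hold in $L_2$ when a bound on the function is known.

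Keywords: Bayesian regression, Localized shape constraints, Free-knot B-spline, Posterior contraction rate, Logarithmic barrier.

## 1. Introduction

Splines are a standard tool for regression under shape restrictions, because linear inequalities on their coefficients control their shape [24, 1]. When the knots are random, a reversible jump sampler [13] compares prior densities in different dimensions, so the normalizing constants of the constrained priors are needed. Khadraoui [16] obtains them for monotone, unimodal and concave restrictions by a linear change of variables that turns the restriction into sign conditions. His main theorems concern almost sure Kullback-Leibler and Hellinger consistency, for a constraint on the whole interval and a known bound on the regression function. The Hellinger statement also requires conditions on the maximum likelihood estimator. The rate of convergence is left open.

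Rates have been obtained for other constrained priors. Han [14] proves oracle inequalities for piecewise constant isotonic priors and piecewise affine convex priors, which are minimax up to logarithmic factors. Kim & Mak [17] obtain $(\log n/n)^{1/3}$ for monotone Hölder functions. Cao, He & Zhang [4] adapt to smoothness, up to a logarithm, with equally spaced knots and strictly satisfied constraints. Another approach projects an unconstrained posterior [21, 5], but the result is not the posterior of a constrained prior. Without constraints, spline priors adapt up to logarithms in [3, 25], and the priors of [15, 11] adapt exactly over homogeneous smoothness classes.

Three difficulties stand in the way of an exact result under constraints. Overlapping constraints need not reduce to sign conditions under a linear map. Logarithmic losses must be avoided in the prior mass near the boundary of the constraint set. Finally, coefficient constraints on equally spaced knots limit the order of approximation [8]. Free knots restore the order for monotone or convex splines [20, 18], but specifying each knot to polynomial accuracy costs a factor $\log n$.

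The present paper overcomes all three. A nonlinear change of variables, built from a logarithmic barrier, gives a closed-form density for any list of constraints and preserves small ball probabilities (Lemma 1). An approximation theorem preserves all the constraints at once, with knots whose prior cost is bounded per knot (Proposition 1). Together they yield a nonasymptotic oracle inequality in Hellinger distance (Theorem 1), which needs no known bound on the function and no condition on the maximum likelihood estimator. For bounded design densities it gives the rates stated in the abstract (Corollary 1). To our knowledge, such rates were not available for combinations of localized constraints, even up to logarithms.

Two further results assume a known bound on the function, and a bounded design density for their rates. Theorem 2 quantifies the Kullback-Leibler theorem of [16] when the constraints cover the whole interval but may be false. Theorem 3 shows that the prior of [16] itself, with one global constraint and a growing set of candidate knots, attains the rate up to a logarithm for smoothness below its order.

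Section 2 fixes notation and Section 3 constructs the prior. Section 4 states the asymptotic results, which are proved in Section 5. Section 6 discusses their limits.

## 2. Notation and preliminaries

A *constraint* is a nondegenerate closed subinterval of $[0,1]$ together with one of six shapes: nonnegative, increasing, decreasing, unimodal, convex or concave. All shapes are meant in the weak sense. Unimodal means that $f(y)\ge\min\{f(x),f(z)\}$ whenever $x<y<z$.

Fix a finite list of constraints and let $\mathcal S$ be the set of bounded Borel functions satisfying all of them. For $C\in(0,\infty]$, put $\mathcal S^C=\{f\in\mathcal S:\|f\|_\infty\le C\}$, where $\|\cdot\|_\infty$ is the supremum over all points. The value $C=\infty$ means that no bound is known.

The points $0$, $1$ and the endpoints of the constraint intervals are called *junctions*. They cut $[0,1]$ into $R$ closed *cells*. The *order* $r_J$ of a cell $J$ is $2$ if a convexity or concavity constraint applies on $J$. Otherwise it is $1$ if a monotonicity or unimodality constraint applies, and $0$ if not. Put $r=\min_Jr_J$.

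Let $\mathcal D$ consist of the cells and all closed intervals obtained from them by repeated bisection. A *forest* $\mathcal T\subset\mathcal D$ consists of the cells and the intervals created by a finite number $\nu$ of successive bisections. Its *leaves* are the intervals that were not bisected.

Given an order $k\ge3$, a forest defines a knot vector $t$. The $\nu$ bisection points are simple knots, the interior junctions have multiplicity $k-1$, and $0$ and $1$ have multiplicity $k$. There are $m=\nu+R(k-1)+1$ B-splines $B_j$, and we write $f_\beta=\sum_j\beta_jB_j$. The *control polygon* $C_{\beta,t}$ interpolates linearly the points $(t_j^*,\beta_j)$, where $t_j^*=(t_{j+1}+\dots+t_{j+k-1})/(k-1)$.

Every junction is one of the $t_j^*$, and between two junctions $f_\beta$ depends only on the control points lying between them. Moreover,
$$f_\beta'=\sum_j\frac{\beta_j-\beta_{j-1}}{t_j^*-t_{j-1}^*}\,B_{j,k-1}.\tag{2.1}$$
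As in [16], this formula and the positivity and variation diminishing properties of B-splines [7, Chapters IX–XI] show that $C_{\beta,t}\in\mathcal S^C$ implies $f_\beta\in\mathcal S^C$.

The splines are continuous, and have $k-2$ continuous derivatives away from the junctions. Corners at junctions must be allowed in general. For example, $|x-1/2|$ is decreasing on $[0,1/2]$ and concave and increasing on $[1/2,1]$, whereas a differentiable function with these shapes is constant on $[1/2,1]$.

For $I\in\mathcal D$, let $I^+$ be the set of points of the cell of $I$ at distance at most $|I|$ from $I$. Let $E_k(f,U)$ be the error of best uniform approximation of $f$ on $U$ by polynomials of degree $<k$.

**Definition 1.** *For integers $k\ge3$, $b\ge2$ and $n\ge2$, the complexity of a bounded function $f$ is*
$$\Lambda_n(f)=\inf_g\Big\{(\ell(g)+1)\log n+\sum_{I\in\mathcal D}\log_+\big(n|I|\,E_k(f-g,I^+)^2\big)\Big\}.\tag{2.2}$$
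*Here $g$ ranges over the possibly discontinuous piecewise polynomials of degree $<k$ with $\|g\|_\infty\le b$, and $\ell(g)$ is the number of breakpoints of $g$.*

The sum is a code length of the kind used in tree approximation [6]. It involves only unconstrained approximation errors.

Unless stated otherwise, the constants denoted by $c$ or implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$, $b$ and the list of constraints. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$.

## 3. A prior with known normalizing constant for combined constraints

We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$, where $x_i$ has density $h$ on $[0,1]$ and
$$y_i\mid x_i\sim N(f(x_i),\sigma^2).$$
The prior $\Pi$ on $\theta=(f,\sigma)$ depends only on the list of constraints and on $C$.

### 3.1. Order, knots and variance

Draw an integer $L\ge2$ with probability $2^{1-L}$. Given $L$, draw independently:

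- $\sigma$, uniformly on $[1/L,L]$;
- the order $k\ge3$, with probability $(1-L^{-3})L^{-3(k-3)}$;
- a forest $\mathcal T$, by starting from the cells and bisecting each interval independently with probability $L^{-3}$.

The branching process is subcritical, so $\mathcal T$ is finite. For each unimodality constraint, then draw a mode uniformly among the $t_j^*$ in its interval. Let $\omega$ collect $L$, $k$, $\mathcal T$ and the modes. Indexing spline models by an order and a bound is an idea used in [15].

Let $Q_\omega$ be the set of $\beta$ such that $\max_j|\beta_j|\le\min(L,C)$ and $C_{\beta,t}$ satisfies the constraints with the chosen modes. It is a compact polytope
$$Q_\omega=\{\beta:\ s_i(\beta):=a_i'\beta+e_i\ge0,\ i=1,\dots,\kappa\},\qquad\kappa\lesssim m,$$
and it contains all small nonnegative constant vectors.

If $Q_\omega$ has empty interior, we work in its linear span. We then discard the $s_i$ that vanish identically on $Q_\omega$ and replace the $B_j$ by a basis of the corresponding space of splines. So we may assume that the interior $Q_\omega^\circ=\{\min_is_i>0\}$ is nonempty.

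### 3.2. Coefficients

Draw $\ell\ge0$ with probability $2^{-\ell-1}$, and then $\ell$ independent uniform points of $[0,1]$. Independently, draw $\tau$ uniformly on $(0,1)$, and scales $\rho_I>0$, $I\in\mathcal T$, with $\rho_I^{-2}\sim\chi_1^2$. Call these hyperparameters $\zeta$.

A standard Gaussian element of a finite-dimensional subspace of $L_2$ has independent $N(0,1)$ coordinates in an orthonormal basis. Let $Z$ be such an element of the space of piecewise polynomials of degree $<k$ with the $\ell$ points as breakpoints. Let $Z_I$ be such an element of the space of polynomials of degree $<k$ on $I$, extended by zero. Take them independent and put
$$W=Z+\tau\sum_{I\in\mathcal T}\rho_IZ_I,\qquad z=(\langle W,B_j\rangle)_j.$$
Given $(\omega,\zeta)$, the vector $z$ is $N(0,\Sigma)$ with
$$\Sigma_{ij}=\langle PB_i,B_j\rangle+\tau^2\sum_{I\in\mathcal T}\rho_I^2\langle P_IB_i,B_j\rangle,$$
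where $P$ and $P_I$ are the orthogonal projections on the spaces of $Z$ and $Z_I$. The terms indexed by the leaves already make $\Sigma$ positive definite.

With $G=(\langle B_i,B_j\rangle)_{ij}$, define
$$T(\beta)=G\beta-\tau^2\sum_{i=1}^\kappa\frac{a_i}{s_i(\beta)},\qquad\beta\in Q_\omega^\circ.$$
The prior is completed by setting $\beta=T^{-1}(z)$ and $f=f_\beta$.

**Lemma 1.** *The map $T$ is a diffeomorphism of $Q_\omega^\circ$ onto the whole coefficient space, and*
$$\pi(\beta\mid\omega,\zeta)=\frac{\exp\{-\frac12T(\beta)'\Sigma^{-1}T(\beta)\}}{\det(2\pi\Sigma)^{1/2}}\,\det\Big(G+\tau^2\sum_i\frac{a_ia_i'}{s_i(\beta)^2}\Big)\mathbf 1_{Q_\omega^\circ}(\beta).\tag{3.1}$$
*Moreover, for every $\gamma\in Q_\omega$, boundary points included,*
$$\|f_\beta-f_\gamma\|_2^2\le\|W-f_\gamma\|_2^2+2\kappa\tau^2.\tag{3.2}$$

The joint density of $(\omega,\zeta,\sigma,\beta)$ is therefore a product of explicit factors, and so is the prior ratio of a reversible jump move.

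The map $T$ replaces the matrix $T$ of [16]. Gradients of barriers are familiar as mirror maps in constrained sampling and generative modelling [2, 22]. Priors obtained by projection or by proximal maps appear in [23, 29]. A projection puts mass on the faces of the polytope, whereas the barrier gives the single density (3.1) at the cost of the last term of (3.2).

## 4. Asymptotic behaviour of the posterior

Let $\theta_0=(f_0,\sigma_0)$ be the true parameter, $\mathbb E_0$ the corresponding expectation and $\Pi_n$ the posterior. Let $p_\theta$ be the joint density of $(x,y)$. Put
$$H^2(\theta,\theta')=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2,\qquad K(\theta)=\int p_{\theta_0}\log\frac{p_{\theta_0}}{p_\theta},\qquad\|f\|_h^2=\int f^2h,$$
and abbreviate $H=H(\theta,\theta_0)$. Below, $k$ and $b$ are the arbitrary fixed integers of Definition 1. The prior $\Pi$ draws its own order and uses neither of them.

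### 4.1. Approximation and prior mass

The first result makes no assumption on the shape of $f$.

**Proposition 1.** *Let $f$ be a Borel function with $\|f\|_\infty\le b$, and let $n\ge2$. There are a forest with $\nu\lesssim\Lambda_n(f)$, whose leaves have length $\gtrsim1/n$, and a spline $f_\gamma$ of order $k$ on its knots such that*
$$\|f_\gamma-f\|_2^2\lesssim\Lambda_n(f)/n$$
*and the following hold.*

*(a) Every slope and every change of slope of $C_{\gamma,t}$ has the same sign ($+$, $-$ or $0$) as its counterpart in the polygon with vertices $(t_j^*,f(t_j^*))$.*

*(b) On each cell, the maximum and minimum of $C_{\gamma,t}$ are values taken by $f$ on that cell.*

*In particular, $f\in\mathcal S^C$ implies $C_{\gamma,t}\in\mathcal S^C$.*

**Lemma 2.** *Let $\bar f\in\mathcal S^C$ with $\|\bar f\|_\infty\le b$, let $\bar\sigma\in[1/b,b]$ and let $n\ge2$. Then*
$$\Pi\Big(L=b+1,\ \|f-\bar f\|_2^2\le c\Lambda_n(\bar f)/n,\ \bar\sigma\le\sigma\le\bar\sigma+n^{-1/2}\Big)\ge e^{-c\Lambda_n(\bar f)}.$$

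### 4.2. Hellinger rates

**Theorem 1.** *There is a constant $M$, depending only on $k$, $b$ and the list of constraints, with the following property. Let $n\ge2$, let $h$ be any density, and suppose that $\|f_0\|_\infty\le b$ and $\sigma_0\in[1/b,b]$. Suppose that $\varepsilon>0$ satisfies*
$$\varepsilon^2\ge\|\bar f-f_0\|_h^2+A\,\frac{\Lambda_n(\bar f)}n+\int_0^1(h-A)_+\tag{4.1}$$
*for some $A\ge1$ and some $\bar f\in\mathcal S^C$ with $\|\bar f\|_\infty\le b$. Then*
$$\mathbb E_0\,\Pi_n(H>M\varepsilon)\le Me^{-2n\varepsilon^2}.\tag{4.2}$$

For $1\le p\le\infty$, $s>1/p$ and $s\ge r$, let $\mathcal F(s,p,b)$ be the set of $f\in\mathcal S^C$ with $\|f\|_\infty\le b$ whose restriction to each cell $J$ with $r_J<s$ is continuous and has $B^s_{p,\infty}$ norm at most $b$. No smoothness is required on the other cells. Thus, if $r\ge1$, the class $\mathcal F(r,\infty,b)$ contains every function of $\mathcal S^C$ bounded by $b$.

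Call the list of constraints *nondegenerate* if some $\varphi\in\mathcal S\cap C^\infty[0,1]$ satisfies it strictly at one interior point $x_0$ of a cell of order $r$. This means $\varphi(x_0)>0$, $\varphi'(x_0)\ne0$ or $\varphi''(x_0)\ne0$, according to the type of each constraint that applies at $x_0$. For example, "unimodal on $[0,1]$ and concave on $[0.55,1]$", used in [16], is nondegenerate with $r=1$ and $\varphi(x)=x-x^2$.

**Corollary 1.** *Let $\sigma_0\in[1/b,b]$.*

*(i) If $h$ is bounded and $\varepsilon_n=n^{-s/(2s+1)}$, then, for some $M$ independent of $n$,*
$$\sup_{f_0\in\mathcal F(s,p,b)}\mathbb E_0\,\Pi_n(H>M\varepsilon_n)\le Me^{-2n\varepsilon_n^2}.$$
*In particular, $\Pi_n(H>M\varepsilon_n)\to0$ almost surely.*

*(ii) If, in addition, $h$ is bounded away from zero and the constraints are nondegenerate, then $\varepsilon_n$ is the minimax Hellinger rate over $\mathcal F(s,p,b)$.*

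*(iii) If $h$ is bounded, the bound in (i) holds with $\varepsilon_n^2=(\ell+1)(\log n)/n$ over the piecewise polynomials in $\mathcal S^C$ that have degree $<k$, have $\ell$ breakpoints and are bounded by $b$.*

*(iv) For any density $h$ and any continuous $f_0\in\mathcal S^C$, we have $\Pi_n(H>\varepsilon)\to0$ almost surely for every $\varepsilon>0$.*

*(v) If $C<\infty$ and $\varepsilon_n\to0$, then (i) and (iii) hold for large $n$ with $K^{1/2}+\|f-f_0\|_h$ in place of $H$.*

### 4.3. False constraints

Theorem 1 allows $f_0\notin\mathcal S$, but multiplies the approximation error by a constant. In the setting of Theorem 1 of [16], this constant can be taken equal to one.

**Theorem 2.** *Let $C<\infty$ and $r\ge1$. Let $f_0$ be any bounded Borel function, let $\sigma_0>0$, and put $\delta=\inf\{K(f,\sigma):f\in\mathcal S^C,\ \sigma>0\}$. Then $\Pi_n(K>\delta+\varepsilon)\to0$ almost surely for every $\varepsilon>0$. If $h$ is bounded, then $\Pi_n(K>\delta+M_nn^{-1/2})\to0$ in probability for every sequence $M_n\to\infty$.*

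### 4.4. The prior with independent increments

Consider one monotonicity, unimodality, convexity or concavity constraint on $[0,1]$. The prior of [16] has a fixed order $k\ge3$ and a Poisson number of knots, truncated at the size of a candidate set and placed uniformly in that set. Its variance $\sigma^2$ is inverse gamma, restricted to $(0,\tau_\sigma]$.

Its coefficients are determined by independent coordinates $z_j$. The first is $\beta_1$. For monotone and unimodal shapes, the others are the signed differences of $\beta$. For convex and concave shapes, they are $\beta_2-\beta_1$ and the signed changes of slope of $C_{\beta,t}$, each multiplied by the two adjacent spacings of the $t_j^*$. The free coordinates are centred normal and the constrained ones half-normal, with scale a fixed multiple of $\sigma$. The prior is conditioned on $\max_j|\beta_j|\le C$, with $C<\infty$. In the unimodal case we draw the mode uniformly among all the indices.

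With a fixed finite candidate set, this prior is carried by finitely many finite-dimensional spaces. The set must therefore grow if general $f_0$ are to be covered.

**Theorem 3.** *Use this prior, with the multiples of $2^{-\lceil\log_2n\rceil}$ in $(0,1)$ as candidates. Suppose that $h$ is bounded, $0<\sigma_0^2<\tau_\sigma$, $\|f_0\|_\infty<C$ and $f_0\in\mathcal F(s,p,b)$ with $s<k$. Then, for some $M$,*
$$\Pi_n\big(H>M(\log n/n)^{s/(2s+1)}\big)\to0\qquad\text{almost surely}.$$

## 5. Auxiliary results and proofs

### 5.1. Proof of Lemma 1

The map $T$ is the gradient of $\Phi(\beta)=\frac12\beta'G\beta-\tau^2\sum_i\log s_i(\beta)$. The Hessian of $\Phi$ is the positive definite matrix in the last determinant of (3.1), and $\Phi$ tends to infinity at the boundary of the bounded convex set $Q_\omega^\circ$. Hence $\Phi(\beta)-z'\beta$ has exactly one critical point for every $z$. The inverse function theorem and a change of variables give (3.1).

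Taking the inner product of $T(\beta)=z$ with $\beta-\gamma$ gives
$$\langle f_\beta-f_\gamma,f_\beta-W\rangle=\tau^2\sum_i\Big(1-\frac{s_i(\gamma)}{s_i(\beta)}\Big)\le\kappa\tau^2.$$
Twice the left side equals $\|f_\beta-f_\gamma\|_2^2+\|f_\beta-W\|_2^2-\|W-f_\gamma\|_2^2$. This proves (3.2). □

### 5.2. Proof of Proposition 1

Where $f$ is nearly affine we use Schoenberg's coefficients $f(t_j^*)$, which preserve every shape. Elsewhere we use an accurate quasi-interpolant, after refining the knots until its signs are stable. Treating flat and steep intervals separately goes back to DeVore [9]. The main point here is that the refinement is cheap.

Choose $g$ for which the expression in braces in (2.2), denoted by $\Lambda$, is at most $2\Lambda_n(f)$. Put
$$\ell=\ell(g),\qquad e(I)=E_k(f-g,I^+),\qquad u_I=2(n|I|)^{-1/2}.$$
Let $n_j=\#\{I\in\mathcal D:e(I)>2^ju_I\}$. The condition is equivalent to $n|I|e(I)^2>4^{j+1}$, so
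$$\sum_{j\ge0}n_j\le\Lambda.\tag{5.1}$$

We use a power of two $N\ge16k$ and a number $\Gamma\ge N^3$. Both will be taken large, depending only on $k$.

Call $I$ *flat* if $E_2(f,I^+)\le\Gamma u_I$. Call it *regular* if $I^+$ contains no junction and there is a polynomial $p$ of degree $<k$ such that, everywhere on $I^+$,
$$|f-p|\le u_I,\qquad|I|^2|p'''|\le|I||p''|\le|p'|.\tag{5.2}$$
Call $I$ *good* if $e(I)\le u_I$ and $I$ is flat or regular. Otherwise call it *bad*.

Goodness is hereditary: if $J$ is good, $|I|\le|J|$ and $I^+\subset J^+$, then $I$ is good.

**Step 1: there are $O(\Lambda)$ bad intervals.** Since $f$ and $g$ are bounded by $b$, bad intervals have length $\gtrsim1/n$. They therefore occupy $O(\log n)$ levels of $\mathcal D$. For $O((\ell+1)\log n)$ of them, $I^+$ contains a junction or a breakpoint of $g$. At most $n_0$ others have $e(I)>u_I$.

Let $I$ be one of the remaining bad intervals. On $I^+$ the function $g$ equals a polynomial $g_I$, so some polynomial $p$ of degree $<k$ satisfies $|f-p|\le u_I$ there. Put $\alpha=E_2(f,I^+)$. As $I$ is not flat, there is an integer $j$ with $0\le j\lesssim\log n$ such that
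$$\Gamma2^ju_I<\alpha\le\Gamma2^{j+1}u_I.\tag{5.3}$$
Let $J\in\mathcal D$ be the largest interval containing $I$ with $e(J)\le2^ju_J$. It exists because $I$ qualifies. Let $q$ be the sum of $g_I$ and a fixed best approximation of degree $<k$ to $f-g$ on $J^+$. On $I^+$ we have $|f-q|\le2^ju_J<\alpha/\Gamma$. Hence
$$\sup_{I^+}|p-q|\le2\alpha/\Gamma,\qquad\alpha/2\le E_2(q,I^+)\le2\alpha.\tag{5.4}$$
In particular, $q'q''$ is not the zero polynomial.

We claim that $q'q''$ has a complex zero within distance $4k|I|$ of $I^+$. Suppose not. Taking logarithmic derivatives gives, on $I^+$,
$$|I||q''|\le|q'|/4,\qquad|I||q'''|\le|q''|/4.$$
So $|q''|$ varies on $I^+$ by a factor at most $e^{3/4}$. By Taylor's formula and (5.4), $v:=|I|^2|q''|\gtrsim\alpha$ everywhere on $I^+$, with an absolute constant.

For large $\Gamma$, Markov's inequality for polynomials and (5.4) now give $|I|^i|(p-q)^{(i)}|\le v/4$ for $i=1,2,3$. Consequently
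$$|I|^3|p'''|\le v/2,\qquad 3v/4\le|I|^2|p''|\le5v/4,\qquad|I||p'|\ge15v/4.$$
Thus (5.2) holds and $I$ is good. This contradiction proves the claim.

Fix $j$, $q$ and a zero $\xi$ of $q'q''$, and consider the intervals $I$ associated with them. There are $O(1)$ of each length, since they lie within $(4k+1)|I|$ of $\xi$. After rescaling $I$ to $[0,1]$, the point $\xi$ lies in a fixed compact set. Equivalence of norms on polynomials modulo affine functions therefore gives
$$E_2(q,I^+)\asymp|I|^2\max_{x\in\mathbb C,\ |x-\xi|\le|I|}|q''(x)|.$$
With (5.3) and (5.4), this yields
$$|I|^{5/2}\max_{|x-\xi|\le|I|}|q''(x)|\asymp\Gamma2^jn^{-1/2}.$$
The left side is multiplied by at least $2^{5/2}$ when $|I|$ doubles. Hence only $O(1)$ lengths are possible, and each pair $(j,q)$ accounts for $O(1)$ bad intervals.

For fixed $j$, the possible intervals $J$ do not overlap. Each is a cell or a child of an interval counted by $n_j$. The polynomial $q$ is determined by $J$ and by a piece of $g$ overlapping $J$, so there are at most $R+2n_j+\ell$ choices. Summing over $j\lesssim\log n$ and using (5.1) completes Step 1.

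**Step 2: construction and error.** Bisect exactly the bad intervals. By heredity this gives a forest. Its leaves are good, and we call them *coarse* leaves.

Adjacent coarse leaves $I,J$ of one cell have lengths within a factor $2$ of each other. Indeed, if $|I|\le|J|/4$, the parent $\hat I$ of $I$ satisfies $\hat I^+\subset J^+$, and so it would be good.

Divide every coarse leaf into $N$ equal parts. The resulting forest $\mathcal T$ has $\nu\lesssim\Lambda$, and its leaves are good and have length $\gtrsim1/n$.

Put $U_j=[t_{j+1},t_{j+k-1}]$. This interval lies in one cell and reduces to a point exactly when $t_j^*$ is a junction. In that case set $\lambda_jf=f(t_j^*)$. Otherwise, let $\lambda_jf$ be the coefficient of $B_j$ in the polynomial of degree $<k$ that interpolates $f$ at $k$ equally spaced points of $U_j$.

By Marsden's identity [7, Chapter IX], the coefficient of $B_j$ in a polynomial is its polar form at $t_{j+1},\dots,t_{j+k-1}$. Rescaling $U_j$ therefore shows that $|\lambda_jf|\lesssim\sup_{U_j}|f|$. Also, $f\mapsto\sum_j(\lambda_jf)B_j$ reproduces polynomials of degree $<k$, and $\lambda_jf=f(t_j^*)$ for affine $f$. Thus
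$$d_j:=\lambda_jf-f(t_j^*)\quad\text{satisfies}\quad|d_j|\lesssim E_2(f,U_j).\tag{5.5}$$

On each cell define
$$\chi(x)=\min\Big\{1,\ \min_F\frac{2\operatorname{dist}(x,F)}{|F|}\Big\},$$
where $F$ runs over the flat coarse leaves of the cell. The coarse leaves touching a junction are flat, so $\chi$ vanishes at the junctions. On a coarse leaf $I$, only $I$ and its neighbours can affect the minimum. Hence $\chi$ has Lipschitz constant at most $4/|I|$ there. Set
$$\gamma_j=f(t_j^*)+\chi(t_j^*)\,d_j.$$

Let $x$ be interior to a coarse leaf $I$. If $B_j(x)\ne0$, then $U_j\subset I^+$. Hence
$$\Big|f(x)-\sum_j(\lambda_jf)B_j(x)\Big|\lesssim E_k(f,I^+)\le\Gamma u_I.$$
If, for such a $j$, we have $\gamma_j\ne\lambda_jf$, then $t_j^*$ is within $|F|/2$ of a flat coarse leaf $F$ of the same cell. Then $U_j\subset F^+$ and $|F|\ge|I|/4$, so (5.5) gives $|\gamma_j-\lambda_jf|\lesssim\Gamma u_I$.

It follows that $\int_I(f_\gamma-f)^2\lesssim|I|u_I^2=4/n$. Summing over the $O(\Lambda)$ coarse leaves gives the error bound.

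**Step 3: signs.** In this step the implied constants do not depend on $N$ or $\Gamma$. Fix $1<j<m$, and let $i$ range over $\{j-1,j,j+1\}$. If $\chi(t_i^*)=0$ for all three indices, the two polygons in (a) share these three vertices.

Otherwise some $t_i^*$ lies in a coarse leaf $I$ that is not flat, and hence is regular. Put $w=|I|/N$ and $U=[t_{j-1},t_{j+k+1}]$. Then $U$ lies in $I^+$ and in the union of $I$ and its two neighbours. The knots in $U$ are simple, with spacings between $w/2$ and $2w$.

Take $p$ from (5.2) and put $a=p''(t_j^*)$. By Gronwall's inequality, $|p''|\le e^3|a|$ on $I^+$. Since $I$ is not flat,
$$\Gamma u_I<E_2(f,I^+)\le u_I+O(|a||I|^2).$$
As $\Gamma\ge N^3$, this gives $a\ne0$ and $u_I\lesssim|a|w^2/N$.

Let $q$ now denote the quadratic Taylor polynomial of $p$ at $t_j^*$. Since $|p'''|\lesssim|a|/|I|$, we have $|f-q|\lesssim|a|w^2/N$ on $U$. In particular, $|d_i|\lesssim|a|w^2$ by (5.5). With $\chi_0=\chi(t_j^*)$, we also have $\chi(t_i^*)=\chi_0+O(1/N)$. Therefore
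$$\begin{aligned}f(t_i^*)&=q(t_i^*)+O(|a|w^2/N),\\ \gamma_i&=(1-\chi_0)\,q(t_i^*)+\chi_0\,\lambda_iq+O(|a|w^2/N).\end{aligned}\tag{5.6}$$

The two slopes of the polygon with ordinates $q(t_i^*)$ are the values of $q'$ at the midpoints of consecutive $t_i^*$. By (2.1), the two slopes of the polygon with ordinates $\lambda_iq$ are the values of $q'$ at $(t_{i+1}+\dots+t_{i+k-2})/(k-2)$ for $i=j,j+1$. In both cases the two points lie in $U$, and the second exceeds the first by at least $w/2$.

By (5.6), both polygons in (a) thus have, on either side of $t_j^*$, slopes
$$p'(t_j^*)+O(|a|w).$$
Each has a change of slope of the form
$$a\,\Delta+O(|a|w/N),\qquad\Delta\ge w/2.$$
By (5.2), $|p'(t_j^*)|\ge N|a|w$. For large $N$, all these slopes have the strict sign of $p'(t_j^*)$, and both changes of slope have the strict sign of $a$. This proves (a).

If $\gamma_j\ne f(t_j^*)$, then $t_j^*$ is not a junction, and we have just shown that $C_{\gamma,t}$ is strictly monotone through $t_j^*$. Such a vertex is not an extremum on its cell, which proves (b).

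Finally, if $f\in\mathcal S^C$, the polygon with vertices $(t_j^*,f(t_j^*))$ lies in $\mathcal S^C$, because the junctions are among the $t_j^*$. Property (a) transfers monotonicity, unimodality, convexity and concavity to $C_{\gamma,t}$. Property (b) transfers nonnegativity and the bound. □

### 5.3. Proof of Lemma 2

Apply the preceding construction to $\bar f$, and keep the notation $g$, $\ell$, $e(I)$, $\Lambda$, $\mathcal T$, $\gamma$. Let $\omega$ consist of $L=b+1$, the order $k$, the forest $\mathcal T$ and modes of $C_{\gamma,t}$. Then $\gamma\in Q_\omega$.

Since $m\lesssim\Lambda$ and $\log n\le\Lambda$, the prior probability of drawing this $\omega$, a value $\sigma\in[\bar\sigma,\bar\sigma+n^{-1/2}]$ and a value $\tau\in[\frac12n^{-1/2},n^{-1/2}]$ is at least $e^{-c\Lambda}$. Condition on such values. Then $\kappa\tau^2\lesssim\Lambda/n$. By (3.2) and Proposition 1, it suffices to show that $\|W-\bar f\|_2^2\lesssim\Lambda/n$ with conditional probability at least $e^{-c\Lambda}$. We treat the two independent terms of $W$ separately.

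*The term $Z$ approximates $g$.* With probability at least $2^{-\ell-1}n^{-\ell}$, there are $\ell$ random breakpoints and, in increasing order, each is within $1/n$ of the corresponding breakpoint of $g$. On each random piece, let $\tilde g$ be the polynomial of the corresponding piece of $g$ if the latter has length at least $1/n$, and zero otherwise.

A polynomial is extended by at most the length of its piece, so $\|\tilde g\|_\infty\lesssim1$. Also, $\tilde g=g$ at distance more than $1/n$ from the breakpoints of $g$. Hence $\|\tilde g-g\|_2^2\lesssim\ell/n$.

The $k(\ell+1)$ orthonormal coordinates of $Z$ are all within $n^{-1/2}$ of those of $\tilde g$ with probability at least
$$(cn^{-1/2})^{k(\ell+1)}\exp(-\|\tilde g\|_2^2).$$
Thus $\|Z-g\|_2^2\lesssim\Lambda/n$ with probability at least $e^{-c\Lambda}$.

*The sum over the forest approximates $\bar f-g$.* Put $\phi_I=P_I(\bar f-g)$ if $I$ is a cell. Otherwise put $\phi_I=P_I(\bar f-g)-\mathbf 1_IP_{\hat I}(\bar f-g)$, where $\hat I$ is the parent of $I$. We have $\|\phi_I\|_2\le2b$ in the first case and $\|\phi_I\|_2^2\le|\hat I|e(\hat I)^2$ in the second.

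The sum of the $\phi_I$ telescopes to the sum of the projections on the leaves. Since the leaves are good,
$$\Big\|\sum_{I\in\mathcal T}\phi_I-(\bar f-g)\Big\|_2^2\le\sum_{I\text{ leaf}}|I|e(I)^2\lesssim\Lambda/n.$$

In orthonormal coordinates, the variables $\rho_IZ_I$ are independent with the $k$-variate Cauchy density, which is proportional to $(1+|x|^2)^{-(k+1)/2}$. Put $v_I=\tau\rho_IZ_I-\phi_I$. The event that $\|v_I\|_2\le\tau$ for all $I\in\mathcal T$ has probability at least
$$\prod_{I\in\mathcal T}c\,(2+\|\phi_I\|_2/\tau)^{-k-1}\ge\exp\Big\{-c\sum_{I\in\mathcal T}\big(1+\log_+(n\|\phi_I\|_2^2)\big)\Big\}\ge e^{-c\Lambda}.$$
On this event $\|v_J\|_\infty\lesssim\tau|J|^{-1/2}$, so $|\langle v_I,v_J\rangle|\lesssim\tau^2(|I|/|J|)^{1/2}$ whenever $I\subset J$. Summing this geometric series over the ancestors $J$ of each $I$ gives $\|\sum_Iv_I\|_2^2\lesssim\tau^2\#\mathcal T\lesssim\Lambda/n$. □

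### 5.4. Proof of Theorem 1

Put $d^2(\theta,\theta')=\|f-f'\|_h^2+(\sigma-\sigma')^2$ for two parameters $\theta=(f,\sigma)$ and $\theta'=(f',\sigma')$. With $v=(\sigma-\sigma')^2/(\sigma^2+\sigma'^2)$, the Gaussian affinity formula reads
$$H^2(\theta,\theta')=2\int\Big(1-\sqrt{1-v}\,\exp\Big\{-\frac{(f-f')^2}{4(\sigma^2+\sigma'^2)}\Big\}\Big)h.\tag{5.7}$$
For $y\ge0$ we have $1-e^{-v/2-y}\le1-\sqrt{1-v}\,e^{-y}\le v+y$. So, if both functions are bounded by $L$ and both standard deviations lie in $[1/L,L]$,
$$d^2(\theta,\theta')/(8L^2)\le H^2(\theta,\theta')\le L^2d^2(\theta,\theta').\tag{5.8}$$

A *block of weight $w$* is a measurable set of parameters in which $f$ belongs to a linear space of dimension $m$, $\|f\|_\infty\le L$ and $\sigma\in[1/L,L]$, where $L\ge2$ and $(m+1)\log L\le w$. The next lemma is a version of the general theory of [12], proved by the square-root argument of Walker [28].

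**Lemma 3.** *Let $\|f_0\|_\infty\le b$, $\sigma_0\in[1/b,b]$ and $n\varepsilon^2\ge\log2$. Consider any prior that gives mass at least $e^{-c_1n\varepsilon^2}$ to*
$$B=\{\|f\|_\infty\le c_1,\ \|f-f_0\|_h^2\le c_1\varepsilon^2,\ \sigma_0\le\sigma\le\sigma_0+n^{-1/2}\}.$$
*There is $c_2=c_2(b,c_1)$ with the following property. If a union $\Theta$ of at most $e^{c_3n\varepsilon^2}$ blocks of weight $c_3n\varepsilon^2$ satisfies $\Pi(\Theta^c)\le c_3e^{-c_2n\varepsilon^2}$, then (4.2) holds with $M=M(b,c_1,c_3)$.*

*Proof.* Write $D_n(E)=\int_E\prod_{i\le n}(p_\theta/p_{\theta_0})(x_i,y_i)\,d\Pi(\theta)$, and let $D_n$ be the integral over all parameters. For $\theta\in B$,
$$\mathbb E_0\frac{p_{\theta_0}}{p_\theta}=\frac{\sigma^2}{\sigma_0\sqrt{2\sigma^2-\sigma_0^2}}\int\exp\Big\{\frac{(f-f_0)^2}{2\sigma^2-\sigma_0^2}\Big\}h\le e^{c\varepsilon^2}$$
with $c=c(b,c_1)$, because the first factor is $1+O(1/n)$ and $f-f_0$ is bounded. By Jensen's inequality, $\mathbb E_0D_n^{-1}\le e^{cn\varepsilon^2}/\Pi(B)$. Hence, for some $c_4=c_4(b,c_1)$, the event $\Omega=\{D_n\ge e^{-c_4n\varepsilon^2}\}$ has probability at least $1-e^{-2n\varepsilon^2}$.

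Take $c_2=c_4+2$. Since $\mathbb E_0D_n(\Theta^c)=\Pi(\Theta^c)$, we obtain $\mathbb E_0\mathbf 1_\Omega\Pi_n(\Theta^c)\le c_3e^{-2n\varepsilon^2}$.

For $u>0$, consider the intersection of a block with $\{u<H^2\le2u\}$. By (5.8), its $d$-diameter is at most $8L\sqrt u$. A volume argument covers it by at most $(1+32L^2)^{m+1}\le e^{8c_3n\varepsilon^2}$ subsets $E$, each within $d$-distance $\sqrt u/(2L)$ of one of its points.

By (5.8) and the convexity of Hellinger balls, every mixture of densities from $E$ is within Hellinger distance $\sqrt u/2$ of that point. It is therefore at distance at least $\sqrt u/2$ from $p_{\theta_0}$, and its affinity with $p_{\theta_0}$ is at most $1-u/8$. Given the first $i-1$ observations, $D_i(E)/D_{i-1}(E)$ is the likelihood ratio of such a mixture. Successive conditioning gives
$$\mathbb E_0\sqrt{D_n(E)}\le e^{-nu/8}.$$

Use $\Pi_n(E)\le\sqrt{\Pi_n(E)}$ and sum over the sets $E$, the blocks and the values $u=2^jM^2\varepsilon^2$. This gives
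$$\mathbb E_0\mathbf 1_\Omega\Pi_n(\Theta\cap\{H>M\varepsilon\})\le\sum_{j\ge0}\exp\{(c_4/2+9c_3-2^jM^2/8)n\varepsilon^2\}.$$
For large $M$ the right side is at most $e^{-2n\varepsilon^2}$. □

We now prove Theorem 1. By (4.1), $n\varepsilon^2\ge\Lambda_n(\bar f)\ge\log2$. Moreover,
$$\|f-\bar f\|_h^2\le A\|f-\bar f\|_2^2+\|f-\bar f\|_\infty^2\int(h-A)_+.\tag{5.9}$$
So Lemma 2, with $\bar\sigma=\sigma_0$, gives the prior mass condition of Lemma 3.

In the rest of this proof, $k$ denotes the random order drawn by the prior. Put $X=(\nu+k)\log L$. A forest with $\nu$ bisections has $2\nu+R$ intervals and is described by one bit for each. So there are at most $2^{2\nu+R}$ such forests, each of conditional probability at most $L^{-3\nu}$. Since $4\cdot2^{-5/2}<1$, the prior expectation satisfies
$$\mathbb E\big[e^{X/2}\mid L\big]\le2^RL^{3/2}\sum_{j\ge0}L^{-5j/2}\sum_{\nu\ge0}(4L^{-5/2})^\nu\lesssim L^{3/2}.$$
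Thus $\Pi(X>x)\lesssim e^{-x/2}$.

The event $\{X\le x\}$ involves at most $e^{cx}$ triples $(L,k,\mathcal T)$. Each gives a block of weight $cx$, because $m+1\lesssim\nu+k$. Lemma 3 applies with $x=2c_2n\varepsilon^2$. □

### 5.5. Proof of Corollary 1

**Lemma 4.** *If $k>s$, then $\Lambda_n(f)\lesssim n^{1/(2s+1)}$ on $\mathcal F(s,p,b)$, with a constant that also depends on $s$ and $p$. If $f$ is continuous, then $\Lambda_n(f)=o(n)$.*

*Proof.* Take $g=0$, put $e(I)=E_k(f,I^+)$ and work in one cell. Let $\mathcal D_l$ be the set of its $2^l$ subintervals of level $l$. Suppose that, for some $\alpha>0$ and some finite $q>0$ with $q(\alpha+1/2)>1$,
$$\sum_{I\in\mathcal D_l}e(I)^q\lesssim2^{l(1-\alpha q)}\qquad\text{for all }l\ge0.\tag{5.10}$$
By concavity of the logarithm,
$$\sum_{I\in\mathcal D_l}\log_+(n|I|e(I)^2)\le\frac2q\,2^l\log\Big(1+c\big(n2^{-l(2\alpha+1)}\big)^{q/2}\Big).$$
Choose $l_0$ with $2^{l_0}\asymp n^{1/(2\alpha+1)}$. The right side is $O(2^l(1+l_0-l))$ for $l\le l_0$, and $O(2^l2^{-(l-l_0)q(\alpha+1/2)})$ for $l>l_0$. Its sum over $l$ is therefore $O(n^{1/(2\alpha+1)})$. It remains to verify (5.10) on each cell with some $\alpha\ge s$.

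*Monotone or unimodal restrictions.* The total variation is at most $4b$, and the intervals $I^+$ of one level have bounded overlap. So (5.10) holds with $\alpha=q=1$.

*Convex or concave restrictions.* Let $w$ be the common length of the intervals of $\mathcal D_l$. For $1\le i\le l$, there are $O(2^i)$ of them whose distance from the nearer end of the cell lies in $[2^iw,2^{i+1}w)$. On their enlargements, the one-sided derivatives satisfy $|f'|\lesssim1/(2^iw)$.

Since $f'$ is monotone and $e(I)\lesssim w\operatorname{osc}_{I^+}f'$, the sum of $e(I)$ over these intervals is $O(2^{-i})$. For $q=9/20$, Hölder's inequality bounds the sum of $e(I)^q$ by $O(2^{i(1-2q)})$. The $O(1)$ remaining intervals contribute $O(1)$. Summing over $i$ gives (5.10) with $\alpha=2$, and $q(\alpha+1/2)=9/8>1$.

*Besov restrictions.* We may assume $p<\infty$, by decreasing $p$ while keeping $s>1/p$. Let $p_I$ be a best $L_p(I^+)$ approximation of degree $<k$, with error $\eta(I)$. Whitney's theorem, in its summed form [10, Chapters 6 and 12], gives
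$$\Big(\sum_{I\in\mathcal D_l}\eta(I)^p\Big)^{1/p}\lesssim\omega_k(f,2^{-l})_p\lesssim2^{-ls},$$
where $\omega_k$ is the modulus of smoothness on the cell.

For $x\in I^+$, choose nested intervals $J\subset I^+$ containing $x$, one at each level from $l$ onwards. By continuity, $p_J(x)\to f(x)$. Telescoping, and comparing norms of polynomials on each $J$, we obtain
$$e(I)\lesssim\sum_{i\ge l}2^{i/p}\max\{\eta(J):J\in\mathcal D_i,\ J\subset I^+\}.$$
By Minkowski's inequality and bounded overlap, the $\ell_p$ norm of $(e(I))_{I\in\mathcal D_l}$ is $O(2^{l(1/p-s)})$. This is (5.10) with $(\alpha,q)=(s,p)$.

Finally, let $f$ be continuous and let $\eta>0$. Outside finitely many levels we have $e(I)\le\eta$. The exceptional levels contribute $O_\eta(\log n)$, and the others contribute at most $\sum_l2^l\log_+(n\eta^22^{-l})\lesssim n\eta^2$. □

We turn to the corollary.

(i) and (iii). Apply Theorem 1 with $\bar f=f_0$ and $A=\|h\|_\infty$. For (i), use Lemma 4 with any $k\ge3$ exceeding $s$. For (iii), take $g=f_0$ in (2.2). Almost sure convergence follows from the Borel-Cantelli lemma.

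(iv). Enlarge $b$ so that $\|f_0\|_\infty\le b$, and choose $A$ with $\int(h-A)_+\le\varepsilon^2/2$. By Lemma 4, (4.1) holds with $\bar f=f_0$ for large $n$. The Borel-Cantelli lemma applies again.

(v). By (5.7), $H^2\ge(\sigma-\sigma_0)^2/(\sigma^2+\sigma_0^2)$. So $H^2\le1/5$ forces $\sigma/\sigma_0\in[1/2,2]$. As $\|f\|_\infty\le C$, (5.8) then gives $d^2(\theta,\theta_0)\lesssim H^2$, with a constant depending on $C$. On the same set,
$$K(\theta)=\log\frac\sigma{\sigma_0}+\frac{\sigma_0^2+\|f-f_0\|_h^2}{2\sigma^2}-\frac12\lesssim d^2(\theta,\theta_0).\tag{5.11}$$

(ii). A posterior draw is a randomized estimator that attains the rate, so only the lower bound is needed. Replace $\varphi$ by a small positive multiple. Its strict inequalities hold uniformly on a neighbourhood of $x_0$. In this neighbourhood place $m\asymp n^{1/(2s+1)}$ disjoint rescaled copies of a smooth bump, of width $\asymp1/m$ and height $\eta m^{-s}$.

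Any sum of these bumps has $B^s_{\infty,\infty}$ norm $O(\eta)$. Since $s\ge r$, its derivatives of order at most $r$ are also $O(\eta)$. For small $\eta$, adding it to $\varphi$ therefore gives a member of $\mathcal F(s,p,b)$.

The Varshamov-Gilbert lemma selects at least $2^{m/8}$ such functions. By (5.8), their mutual Hellinger distances are $\gtrsim\eta m^{-s}$, while the Kullback-Leibler divergences between their $n$-sample laws are $O(\eta^2m)$. For small $\eta$, Fano's method [26, Theorem 2.5] shows that every estimator errs by $\gtrsim\eta m^{-s}$, with probability bounded away from zero, at one of them. □

### 5.6. Proof of Theorem 2

Put $V(f)=\sigma_0^2+\|f-f_0\|_h^2$ and $V_n(f)=n^{-1}\sum_i(y_i-f(x_i))^2$.

Since $r\ge1$, every member of $\mathcal S^C$ is a difference of two uniformly bounded monotone functions. Such functions have $L_2$ bracketing entropy $O(1/\epsilon)$ under every probability measure [27, Theorem 2.7.5]. The same holds for the functions $(y-f(x))^2$ under the true law, because $\mathbb E_0[y^2\mid x]$ is bounded. This class is therefore Glivenko-Cantelli and Donsker [27, Theorems 2.4.1 and 2.5.6]. As $V\ge\sigma_0^2$,
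$$\eta_n:=\sup_{f\in\mathcal S^C}|V_n(f)/V(f)-1|$$
tends to zero almost surely and is $O_P(n^{-1/2})$.

The posterior density with respect to $\Pi$ is proportional to $e^{-nK_n}$, where $K_n$ is the expression for $K$ in (5.11) with $V_n$ in place of $V$. With $v=V(f)/\sigma^2$, we have $2K\ge v-\log v-1\ge v/2-1$. Hence $|K_n-K|\le\eta_nv/2\le\eta_n(2K+1)$. For $\eta_n<1/2$ and $u>0$, it follows that
$$\Pi_n(K>\delta+u)\le\frac{\exp\{-nu/2+n\eta_n(4\delta+3u+2)\}}{\Pi(K\le\delta+u/2)}.\tag{5.12}$$

Choose $\bar f\in\mathcal S^C$ with $V(\bar f)$ close to its infimum, and put $\bar\sigma^2=V(\bar f)$. All such pairs satisfy the assumptions of Lemma 2 for one fixed $b$. By Lemma 4, $\Lambda_{n'}(\bar f)\lesssim(n')^{1/3}$ uniformly in $\bar f$ and $n'\ge2$. Also, $K$ is Lipschitz for $d$ on $\{L=b+1\}$.

Lemma 2 with large $n'$ and (5.9) show that the denominator of (5.12) is positive for each fixed $u$. This proves the first assertion.

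If $h$ is bounded, take $V(\bar f)$ within $n^{-1/2}$ of the infimum and apply Lemma 2 with $n'=\lceil n^{3/2}\rceil$. It gives $\Pi(K\le\delta+cn^{-1/2})\ge e^{-c\sqrt n}$, with $c$ independent of $n$. For $u=M_nn^{-1/2}$, the logarithm of the right side of (5.12) is then at most $-\sqrt n\{M_n(1/2-3\eta_n)-O_P(1)\}$. This tends to $-\infty$ in probability. □

### 5.7. Proof of Theorem 3

Here constants may depend on the prior, on $h$ and on $\theta_0$. Put $\varepsilon_n=(\log n/n)^{s/(2s+1)}$. Apply Proposition 1 and Lemma 4 to $f_0$, with $\lceil n/\log n\rceil$ in place of $n$. We obtain a spline $f_\gamma$ whose control polygon satisfies the constraint, with
$$m\log n\lesssim n\varepsilon_n^2,\qquad\|f_\gamma-f_0\|_h\lesssim\varepsilon_n,\qquad\max_j|\gamma_j|\le\|f_0\|_\infty<C.$$
Its knots are dyadic, with spacings $\gtrsim(\log n)/n$, so they are candidates for large $n$. These knots, a mode of $\gamma$ and the event $\sigma\in[\sigma_0,\sigma_0+n^{-1/2}]$ together have prior probability at least $e^{-cm\log n}$.

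The coordinates $z(\gamma)$ are bounded, and the constrained ones are nonnegative. The spacings of the $t_j^*$ are $\gtrsim1/n$, so the linear map $z\mapsto\beta$ has $\ell_\infty$ operator norm at most $n^c$. For a large fixed $a$, the cube $z(\gamma)+[0,n^{-a}]^m$ therefore consists of admissible coordinates with $\max_j|\beta_j-\gamma_j|\le1/n$. Its probability is at least $e^{-cm\log n}$. For large $n$ it lies in $\{\max_j|\beta_j|\le C\}$, so conditioning on that event can only increase its mass. This is the prior mass condition of Lemma 3.

The conditioning event has probability bounded below, as one sees by taking $\nu=0$. Let
$$\Theta=\{\nu\le An\varepsilon_n^2/\log n,\ \sigma\ge1/n\}.$$
Since $n\varepsilon_n^2$ grows polynomially, the Poisson and inverse gamma tails give $\Pi(\Theta^c)\lesssim e^{-cAn\varepsilon_n^2}+e^{-cn^2}$ for large $n$, with $c>0$ independent of $A\ge1$. Taking $L=n$, the set $\Theta$ is a union of $e^{O(An\varepsilon_n^2)}$ blocks of weight $O(An\varepsilon_n^2)$. Lemma 3 with large $A$ and the Borel-Cantelli lemma finish the proof. □

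## 6. Discussion

Closed-form normalizing constants and exact adaptive rates are compatible under any finite combination of the six shapes considered here. Lemma 1 uses only the fact that the constraint set is a polytope, so it applies to other bases and other linear restrictions.

Several questions remain. The logarithm is removed only for the new prior, and we have not shown that it is necessary in Theorem 3. The $L_2$ and Kullback-Leibler rates use a known bound on the function, and we do not claim that the rate in Theorem 2 is optimal. Proposition 1 relies on Schoenberg's coefficients, so constraints on derivatives of order three or more would need another construction. Finally, (3.1) makes reversible jump ratios computable, but we have not studied the mixing or the numerical performance of the resulting samplers.
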